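\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nonlinear Unequal-Data-Demand PIR Codes\\ and the Failure of the Griesmer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Unequal-Data-Demand (UDD) PIR code, the $j$-th data symbol has $t_j$ disjoint recovery sets, where $t_1\geq t_2\geq\cdots$. Hollmann, Pu\v{s}kin, and Riet proved that a linear $q$-ary code of this type has length at least $\sum_j\lceil t_j/q^{j-1}\rceil$. We show that this Griesmer bound is false for nonlinear codes over every finite field. We also find what replaces it when $m\geq2$ hot symbols are stored together with sufficiently many cold symbols of demand~1. Up to an additive term depending only on $q$ and $m$, the optimal redundancy is $t_1+\Theta(t_2/N)$, where $(N/\ln q)^N=qt_1/t_2$. For two hot symbols, fixed $q$, and $\rho=t_1/t_2\to\infty$, it equals
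\[t_1-2+\lceil(1+o(1))\,t_2\ln\ln\rho/\ln\rho\rceil.\]
If the hot demands grow in fixed proportions that are not all equal, we obtain binary codes, of length proportional to the demands, whose rate exceeds the Griesmer limit by a constant. The lower bounds follow from an entropy inequality for a product measure conditioned on an event.
\end{abstract}

\section{Introduction}\label{Sint}
PIR codes were introduced in~\cite{FVY15} to save storage in Private Information Retrieval. In such a code, each data symbol can be computed from each of $t$ disjoint sets of positions, called its \emph{recovery sets}. Hollmann, Pu\v{s}kin, and Riet~\cite{HPR24} proposed to let this number depend on the popularity of the symbol. In their Unequal-Data-Demand (UDD) PIR codes, the $j$-th of the $k$ data symbols has $t_j$ disjoint recovery sets, where $t_1\geq\cdots\geq t_k$. The central question is to what extent different symbols can share their redundancy.

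For linear codes over $\F_q$, the sharing is limited by the Griesmer bound
\begin{equation}\label{Egries}
n\geq\sum_{j=1}^k\left\lceil\frac{t_j}{q^{j-1}}\right\rceil
\end{equation}
on the length $n$ \cite[Theorem 6.2]{HPR24}; see \cite{KY21} for equal demands and \cite{Gil88} for Unequal-Error-Protection (UEP) codes. So however much is spent on the first symbol, the second one costs another $t_2/q$ positions. The definition of a UDD PIR code does not ask for linearity, but the nonlinear case is poorly understood. For equal demands, Hollmann and Luha\"a\"ar~\cite{HL22} reported that they knew of no nonlinear PIR code that improves on the linear ones. Nonlinear UEP codes have been studied for a long time, see, e.g., \cite{BZZ79}, but distance arguments are of little use for our purpose. For example, if $n$ is large compared to $d$, then the binary words of weight at most $(n-d)/2$ or at least $(n+d)/2$ protect one data bit with distance~$d$ using a single redundant bit.

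In this paper, we consider arbitrary encoders for $m\geq2$ \emph{hot} symbols, with demands $t_1\geq\cdots\geq t_m$, and an unrestricted number of \emph{cold} symbols, with demand~1. We prove that (\ref{Egries}) fails for every $q$. In fact, if $t_1$ is large enough compared to $t_2$ and $m$, then the other hot symbols need no redundancy of their own. For $q=2$, the bound fails by an amount linear in $t_1$ whenever the hot demands grow in fixed proportions that are not all equal.

Our main result shows that the denominator $q$ in the second term of (\ref{Egries}) has to be replaced by the number $N>\ln q$ defined by
\begin{equation}\label{EN}
(N/\ln q)^N=q\rho,\qquad\text{where }\rho=t_1/t_2.
\end{equation}
Thus $N\approx1.76\ln q$ if $t_1=t_2$, and $N\sim\ln\rho/\ln\ln\rho$ if $q$ is fixed and $\rho\to\infty$. The optimal redundancy is $t_1+\Theta(t_2/N)$, with absolute implied constants, up to an additive term depending only on $q$ and $m$. For two hot symbols and $\ln\rho/\ln q\to\infty$, we also determine the leading constant, which is~1. We do not decide whether (\ref{Egries}) holds for nonlinear binary codes with equal hot demands.

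The construction rests on one observation. A nonlinear check can, as a side effect, force many disjoint groups of positions to agree on a rare event. From many such checks, the groups can extract a common symbol. The lower bound shows that this effect cannot be made substantially stronger.

We proceed as follows. Section~\ref{SUDD} contains the definitions and the main theorem. In Section~\ref{Sblock} we construct the basic nonlinear code, and in Section~\ref{Supper} we derive upper bounds. The entropy inequality is proved in Section~\ref{Sent} and is turned into a lower bound in Section~\ref{Slower}. In Section~\ref{Smain} we combine the bounds, and we locate the thresholds for the Singleton and Griesmer bounds. Sections~\ref{Sopen} and~\ref{Scon} contain open problems and conclusions.

We write $[n]=\{1,\ldots,n\}$, and $\bc_I$ for the restriction of a word $\bc$ to $I\subseteq[n]$. The \emph{density} of $C\subseteq\F_q^n$ is $|C|/q^n$, and $\Z[1/q]$ is the set of fractions whose denominator is a power of $q$. A subscript in the $O$-notation lists the parameters on which the constant depends. Numerical constants have not been optimized.

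\section{UDD codes with hot and cold symbols}\label{SUDD}
We begin with the definition from~\cite{HPR24}.

\begin{definition}
An \emph{encoder} is an injective map $\epsilon:\F_q^k\to\F_q^n$; its \emph{redundancy} is $n-k$. A set $I\subseteq[n]$ is a \emph{recovery set} for $a_j$ if $a_j$ is a function of $\epsilon(\ba)_I$. The encoder is a \emph{$(t_1,\ldots,t_k)$-PIR code} if each $a_j$ has $t_j$ pairwise disjoint recovery sets.
\end{definition}

Since $[n]$ is always a recovery set, a demand equal to 1 imposes no condition.

\begin{definition}
Let $T=(t_1,\ldots,t_m)$ with $t_1\geq\cdots\geq t_m\geq1$. A \emph{code with hot demands $T$} is a $(t_1,\ldots,t_m,1,\ldots,1)$-PIR code, with any number $k\geq m$ of data symbols. If it has length $n$, then its \emph{cost} is $n-(k-m)$. We let $L_q(T)$ denote the smallest possible cost.
\end{definition}

Appending an uncoded cold symbol does not change the cost. So the optimal redundancy is at least $L_q(T)-m$ for every $k$, with equality for all sufficiently large $k$. By (\ref{Egries}), the cost of a linear code is at least
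\[G_q(T)=\sum_{j=1}^m\lceil t_j/q^{j-1}\rceil.\]

It is convenient to group the codewords by the value of the hot symbols. A \emph{$T$-family} is a family of nonempty sets $C_{\ba}\subseteq\F_q^n$ $(\ba\in\F_q^m)$ with the following property. For each $j$ there are $t_j$ disjoint sets $I\subseteq[n]$, again called recovery sets, such that words from $C_{\ba}$ and $C_{\ba'}$ differ on $I$ whenever $a_j\neq a'_j$. Then $L_q(T)$ is the least integer $L$ for which there is a $T$-family whose members all have density at least $q^{-L}$. Indeed, a code of cost $L$ gives such a family. Conversely, after appending unconstrained positions to ensure that $n\geq L$, we can use $n-L$ cold symbols to select a word in $C_{\ba}$. We take this description as the definition of $L_q(T)$ if $T$ is unordered or has zero entries. Cartesian products of families show that
\begin{equation}\label{Esub}
L_q(T+T')\leq L_q(T)+L_q(T').
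\end{equation}

We will need one standard linear construction. Let $S_i$ be the code that stores the $2^i-1$ nonempty subset sums of $a_1,\ldots,a_i$. By pairing subsets that differ in one given element, we see that each of $a_1,\ldots,a_i$ has $2^{i-1}$ disjoint recovery sets, cf.~\cite{FVY15}. Write
\[g(T)=\sum_{j=1}^m t_j/2^{j-1}.\]

\begin{lemma}\label{Lsimplex}
For real numbers $t_1\geq\cdots\geq t_m\geq0$, there is a linear map $\F_q^m\to\F_q^n$ with $n\leq g(T)+2^{m+1}$ for which each $a_j$ has at least $t_j$ disjoint recovery sets.
\end{lemma}
\begin{proof}
Put $t_{m+1}=0$, and take $\lceil(t_i-t_{i+1})/2^{i-1}\rceil$ copies of $S_i$ for each $i\in[m]$. Without the rounding, the length would be $\sum_i(t_i-t_{i+1})(2-2^{1-i})=g(T)$. The rounding adds less than $2^{m+1}$.
\end{proof}

Our main result is the following. Its proof is completed in Section~\ref{Smain}.

\begin{theorem}\label{Tmain}
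Let $m\geq2$ and $T=(t_1,\ldots,t_m)$ with $t_1\geq\cdots\geq t_m\geq1$, and let $\rho$ and $N$ be as in {\rm(\ref{EN})}.
\begin{itemize}
\item[\rm(i)] There is an absolute constant $C$ such that
\[\frac{t_2}{9000N}\leq L_q(T)-t_1\leq C\left(\frac{t_2}{N}+(2+\log_2q)^m\right).\]
\item[\rm(ii)] For every $\eps\in(0,1]$ there is a number $A$, depending only on $\eps$, such that if $\rho\geq q^A$, then
\[(1-\eps)\frac{t_2}{N}\leq L_q(T)-t_1\leq\frac{1+\eps}{N}\sum_{j=2}^m\frac{t_j}{2^{j-2}}+5\cdot2^m.\]
If $m=2$, then the upper bound can be replaced by $\lceil(1+\eps)t_2/N\rceil$.
\end{itemize}
\end{theorem}

In particular, for fixed $q$ and $\rho\to\infty$ we have, uniformly in $t_2$,
\[L_q(t_1,t_2)=t_1+\left\lceil(1+o(1))\,t_2\,\frac{\ln\ln\rho}{\ln\rho}\right\rceil,
\quad\text{whereas}\quad G_q(t_1,t_2)=t_1+\left\lceil\frac{t_2}{q}\right\rceil.\]

\section{A nonlinear code for two hot symbols}\label{Sblock}
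We picture the recovery sets of $a_1$ as \emph{rows} and those of $a_2$ as \emph{columns}. The intersection of a row and a column is a \emph{cell}.

\begin{example}\label{Erow}
Split a row of 7 bits into three cells, of 2, 2, and 3 bits. Let $R_0$ consist of the zero word and the $3\cdot3\cdot7=63$ words without a zero cell, and let $R_1$ be its complement. Both sets have 64 elements, so storing a bit $\alpha$ as a word of $R_\alpha$ costs exactly one bit, as a parity check would. But if $\alpha=0$, then something extra happens: each of the three cells can tell, without error, whether the whole row is zero. This event has probability $1/64$ in $R_0$. It is common information of the three cells, in the sense of G\'acs and K\"orner~\cite{GK73}.
\end{example}

We now do this for an arbitrary number $K$ of cells. Let $K\geq2\ln q$ be an integer, so that $K\geq2$. In this section we identify the alphabet with $\Z_q$ in an arbitrary way. Since $1-e^{-z}\geq3z/4$ for $0\leq z\leq1/2$, we can choose $w\in\Z[1/q]$ with
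\[\frac{\ln q}{2K}\leq w\leq1-q^{-1/K}.\]
Then $w\leq1/2$ and $(1-w)^K\geq1/q$.

\begin{lemma}\label{Lrow}
Let $\gamma\in\Z_q$, and let $w_z,p_z$ $(z\in\Z_q)$ be nonnegative numbers in $\Z[1/q]$ with $\sum_zw_z=w$ and $p_z\leq w_z^K$. Then there are an integer $\ell$, a labelling $\Z_q^\ell\to\Z_q\cup\{*\}$, and a partition of $(\Z_q^\ell)^K$ into $q$ classes $R_\alpha$ $(\alpha\in\Z_q)$ of equal size, with the following property. In every word of $R_\gamma$ all $K$ cells have the same label, and this label is $z$ for a fraction exactly $p_z$ of the words in $R_\gamma$.
\end{lemma}
\begin{proof}
Choose $\ell\geq1$ such that all $q^\ell w_z$ and $q^\ell p_z$ are integers. Give the label $z$ to $q^\ell w_z$ elements of $\Z_q^\ell$, and the label $*$ to the rest. There are $w_z^Kq^{K\ell}$ words with all labels equal to $z$, and $(1-w)^Kq^{K\ell}\geq q^{K\ell-1}$ words with all labels equal to~$*$. For each $z$, put $p_zq^{K\ell-1}$ words of the first kind into $R_\gamma$. Since $\sum_zp_z\leq1$, we can add words of the second kind until $|R_\gamma|=q^{K\ell-1}$. Divide all remaining words equally among the other $q-1$ classes.
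\end{proof}

We call this a row of \emph{type $\gamma$}. It supplies common information only when $a_1=\gamma$, so we will use rows of all types.

\begin{theorem}\label{Tblock}
For every integer $K\geq2\ln q$ there is an integer $M=M(q,K)$ with
\[K\leq M\leq(25K/\ln q)^K\]
and an $(M,K)$-family $(C_{\alpha,\beta})$ whose members all have density $q^{-M-1}$. Hence $L_q(M,K)\leq M+1$.
\end{theorem}
\begin{proof}
Put
\[p=w^K,\qquad\theta=(w/q)^K,\qquad r=\left\lceil\frac{q^2}{4p}\ln\frac q\theta\right\rceil.\]
Let $\pi$ be the distribution modulo $q$ of a binomial random variable with parameters $r$ and $p$. For every complex $q$-th root of unity $\omega\neq1$, we have
\[|1-p+p\omega|^2=1-2p(1-p)(1-\mathrm{Re}\,\omega)\leq1-8p/q^2.\]
So Fourier inversion gives $\pi(z)\leq1/q+e^{-4pr/q^2}\leq(1+\theta)/q$. Therefore the numbers
\begin{equation}\label{Etrim}
\tilde p_z=1/q-(1-\theta)\pi(z)\qquad(z\in\Z_q)
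\end{equation}
are nonnegative. They belong to $\Z[1/q]$ and add up to $\theta$, so $\tilde p_z\leq(w/q)^K$.

For each $\gamma\in\Z_q$, we take $r+1$ rows of type $\gamma$ from Lemma~\ref{Lrow}:
\begin{itemize}
\item $r$ \emph{ordinary} rows, with $w_1=w$, $p_1=p$, and $w_z=p_z=0$ for $z\neq1$;
\item one \emph{correcting} row, with $w_z=w/q$ and $p_z=\tilde p_z$ for all $z$.
\end{itemize}
We add $K$ rows that consist of a single position, with classes $R_\alpha=\{\alpha\}$. This gives $M=q(r+1)+K$ disjoint rows. For $v\in[K]$, column $v$ consists of the $v$-th single position together with the $v$-th cell of each of the other $q(r+1)$ rows.

Let $C_\alpha$ be the set of words in which every row lies in its class $R_\alpha$. This set has density $q^{-M}$, and each row determines $\alpha$. For a word in $C_\alpha$, define $\beta$ from the rows of type $\alpha$ as follows. If the label of the correcting row is not $*$, then $\beta$ is that label. Otherwise, $\beta$ is the number of ordinary rows with label~1, modulo $q$. Each column determines $\beta$: it reads $\alpha$ from its single position, and then reads the labels of the rows of type $\alpha$ from its own cells.

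The rows of a uniformly random word in $C_\alpha$ are independent. So by (\ref{Etrim}), the probability that $\beta=z$ equals $\tilde p_z+(1-\theta)\pi(z)=1/q$. Splitting $C_\alpha$ according to the value of $\beta$ thus gives the required family.

Finally, put $B=2K/\ln q$, so that $1/w\leq B\leq3K$. We have $\ln(q/\theta)\leq(K+1)K/2+K\ln(3K)\leq2K^2$, and hence
\[M\leq q^3K^2B^K/2+2q+K\leq q^3K^2B^K\leq(e^{5/2}B)^K\leq(25K/\ln q)^K.\qedhere\]
\end{proof}

\begin{corollary}\label{Cfail}
For every $q$, there is a $q$-ary UDD PIR code that violates {\rm(\ref{Egries})}.
\end{corollary}
\begin{proof}
For $K=q+1$, we have $L_q(M,K)\leq M+1$ and $G_q(M,K)=M+2$.
\end{proof}

In \cite[Section 10]{HPR24}, it is asked whether a linear $(t_1,\ldots,t_k)$-PIR code of length $n$ always yields a $(\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil)$-PIR code of length $n-t_1$. By Corollary~\ref{Cfail}, no such construction can work for arbitrary encoders.

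\section{Upper bounds for general demands}\label{Supper}
Theorem~\ref{Tblock} says that $M$ copies of $a_1$ can be used to make one further symbol available $K$ times, at no extra cost. That symbol may itself be a position of another code.

\begin{lemma}\label{Lsubst}
Let $K$ and $M$ be as in Theorem~\ref{Tblock}, and let $1\leq j<m$. Suppose that we are given a $(t_1,\ldots,t_j)$-PIR code of length $n_1$ for $a_1,\ldots,a_j$, and a $(t'_{j+1},\ldots,t'_m)$-PIR code of length $n_2$ for $a_{j+1},\ldots,a_m$. If at least $Mn_2$ positions of the first code store the symbol $a_1$, then
\[L_q(t_1,\ldots,t_j,Kt'_{j+1},\ldots,Kt'_m)\leq n_1+n_2.\]
This cost is achieved with length $O_{q,K}(n_1+n_2)$.
\end{lemma}
\begin{proof}
Write the two codewords side by side. To each position of the second code, with content $c$, assign its own $M$ positions with content $a_1$. Replace these $M+1$ positions by a block containing an arbitrary word from the set $C_{a_1,c}$ of Theorem~\ref{Tblock}. For each $\ba$, the set of words so obtained has density $q^{-n_1-n_2}$.

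In the recovery sets of the first code, we let the $M$ rows of a block take the place of the $M$ deleted copies of $a_1$. A recovery set $I$ of the second code gives $K$ disjoint recovery sets, where the $v$-th one is the union of the $v$-th columns of the blocks indexed by $I$. In both cases, disjoint sets remain disjoint.
\end{proof}

For binary codes, any imbalance between the hot demands can be exploited.

\begin{theorem}\label{Tbinary}
For every $m\geq2$ there is a constant $c_m>0$ such that the following holds. If $t_1\geq\cdots\geq t_m\geq1$ and $1\leq j<m$, then there is a binary code with hot demands $T$, of length $O_m(t_1)$, whose cost is at most
\[g(T)-c_m\min\{t_j-t_{j+1},\,t_m\}+O_m(1).\]
\end{theorem}
\begin{proof}
Let $K=2^{j+2}$ and $M=M(2,K)$, and put
\[v=\lfloor\min\{t_j-t_{j+1},t_m\}/(2^jM)\rfloor.\]
If $v=0$, then the claim follows from Lemma~\ref{Lsimplex}, so let $v\geq1$. Let $T'$ have its first $j$ entries equal to $2^jMv$ and its last $m-j$ entries equal to $Kv$. Since $K\leq M$, the vector $T-T'$ is nonnegative and nonincreasing.

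By Lemma~\ref{Lsimplex}, there is a code of length $n_2\leq2v+2^m$ with $v$ disjoint recovery sets for each of $a_{j+1},\ldots,a_m$. Apply Lemma~\ref{Lsubst}, with $M(2v+2^m)$ copies of $S_j$ as the first code. The length of this first code is $2Mv(2^j-1)+O_m(1)$, while
\[g(T')\geq2Mv(2^j-1)+Kv/2^j=2Mv(2^j-1)+4v.\]
So we obtain a $T'$-family of cost at most $g(T')-2v+O_m(1)$. Now serve $T-T'$ by Lemma~\ref{Lsimplex}, and take the product as in (\ref{Esub}). Since $g$ is linear, the total cost is at most $g(T)-2v+O_m(1)$. The total length is $O_m(t_1)$.
\end{proof}

To interpret this, fix integers $\tau_1\geq\cdots\geq\tau_m\geq1$, not all equal, and let $T=(t\tau_1,\ldots,t\tau_m)$ with $t\to\infty$. Our codes have length $n=\Theta(t)$, and $g(T)\leq G_2(T)$. So they carry $\Omega(n)$ more data bits than (\ref{Egries}) allows for a linear code with the same length and the same hot demands.

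\begin{remark}
The failure of (\ref{Egries}) does not depend on the cold demand being exactly~1. Take $q=2$ and $K=3$, and use $v$ blocks from Theorem~\ref{Tblock}, with the same hot bits and separate cold bits. For fixed $t_0$, there is a systematic $t_0$-PIR code of dimension $v$ and redundancy $O(\sqrt v)$, see~\cite{FVY15}. Applying it to the blocks, position by position, gives a $(vM,3v,t_0,\ldots,t_0)$-PIR code with redundancy $vM+v+O(\sqrt v)$. By (\ref{Egries}), for $3v\geq t_0$ a linear code needs redundancy at least $vM+3v/2-2$.
\end{remark}

If $\rho$ is small compared to $q$, then we use the cold symbols in a different way, namely to store single bits in $q$-ary positions without waste. The binary array in the next proof is known from work on the capacity of PIR schemes and locally decodable codes, see \cite{SJ18}, \cite{TSC19}.

\begin{proposition}\label{Parray}
If $m\geq2$ and $t_1\geq\cdots\geq t_m\geq1$, then
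\[L_q(T)\leq t_1+2t_2/\log_2q+(2+\log_2q)^m.\]
\end{proposition}
\begin{proof}
Let $s=\lceil\log_2q\rceil$. Represent $a_j$ by bits $b_j(1),\ldots,b_j(s)$, and put $b_j(0)=0$. Consider the array of bits $\sum_jb_j(z_j)\bmod 2$, indexed by $(z_1,\ldots,z_m)\in\{0,\ldots,s\}^m$. Each of the $(s+1)^{m-1}$ lines in direction $j$ determines $a_j$. Take $\lceil t_2/(s+1)^{m-1}\rceil$ copies of this array. They contain
\[B\leq(s+1)t_2+(s+1)^m-(s+1)\]
bits in total. Choose disjoint sets $U_0,U_1\subseteq\F_q^\ell$ of size $\lfloor q^\ell/2\rfloor$, and replace each bit $b$ by an arbitrary word of $U_b$. This gives a $(t_2,\ldots,t_2)$-family, and the density of its members tends to $2^{-B}$ as $\ell\to\infty$. Hence
\[L_q(t_2,\ldots,t_2)\leq\frac{B}{\log_2q}+1\leq\frac{(s+1)t_2}{\log_2q}+(s+1)^m.\]
Now add $t_1-t_2$ copies of $a_1$, and use that $s+1\leq2+\log_2q$.
\end{proof}

\section{An entropy inequality related to UDD codes}\label{Sent}
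For a lower bound, we have to limit the dependence that a single row can create between its cells. Let $\mu$ be the uniform distribution on a finite set $X=X_1\times\cdots\times X_r$. Let $s\geq1$, let $R\subseteq X$ satisfy $\mu(R)\geq e^{-s}$, and let $\nu$ be the uniform distribution on $R$. We write $P_v$ for the marginal on $X_v$ of a measure $P$ on $X$, and $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms.

\begin{theorem}\label{Tent}
For every real $K\geq100s$ there are probability distributions $Q_v$ on $X_v$ $(v\in[r])$ such that every probability distribution $P$ on $R$ satisfies
\[\sum_{v=1}^rD(P_v\|Q_v)\leq(K+800s)\,D(P\|\nu)+(40s/K)^K.\]
\end{theorem}

This is an inequality of Brascamp--Lieb type; see \cite{Fin92} for product measures and \cite{CC09} for the entropy formulation. The linear dependence on $s$ resembles Chang's inequality, see~\cite{IMR14}. What matters here is that the bound is independent of~$r$ and that the additive term is very small. The obvious choice $Q_v=\nu_v$ does not work. Indeed, take an ordinary row with $r$ cells, and let $P$ be $\nu$ conditioned on the label being~1. Then $\sum_vD(P_v\|\nu_v)=rD(P\|\nu)$.

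We use the function $d(a,b)=a\ln(a/b)-a+b$, with $d(0,b)=b$. It is nonnegative, and $D(P\|Q)=\sum_xd(P(x),Q(x))$. We also use the following standard facts, where $P$ and $Q$ are probability distributions on $X$ and $F$ is a real function:
\begin{align}
d(a+a',b+b')&\leq d(a,b)+d(a',b'),\label{Elogsum}\\
\textstyle\sum_vD(P_v\|\mu_v)&\leq D(P\|\mu),\label{Esuper}\\
\E_PF&\leq D(P\|Q)+\ln\E_Qe^F.\label{Egibbs}
\end{align}
These are the log-sum inequality, the subadditivity of entropy, and the Gibbs variational inequality. Since $\nu\leq e^s\mu$, we have $D(P\|\mu)\leq D(P\|\nu)+s$ for all $P$ on $R$.

We treat separately the values that the conditioning makes unlikely. Let
\[B_v=\{y\in X_v\mid\nu_v(y)<\mu_v(y)/2\}.\]
Applying (\ref{Esuper}) to $\nu$ and using that $d(1/2,1)>1/7$, we find that
\begin{equation}\label{Ebad}
\textstyle\sum_v\mu_v(B_v)\leq7s.
\end{equation}
In the next two lemmas, $P$ is a probability distribution on $R$ and $\Delta=D(P\|\nu)$.

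\begin{lemma}\label{Lgood}
We have $\sum_v\sum_{y\notin B_v}d(P_v(y),\nu_v(y))\leq800s\Delta$.
\end{lemma}
\begin{proof}
For $z\geq0$ and $f=\ln\frac{1+z}2$, we have
\begin{equation}\label{Eelem}
d(z,1)\leq2(z-1)f,\qquad\cosh f-1=\frac{(z-1)^2}{4(1+z)}\leq\frac{(z-1)f}2.
\end{equation}
For $z\leq1$, this follows from $d(z,1)\leq(z-1)^2$ and $f\leq(z-1)/2$. For $z\geq1$, it follows from $d(z,1)\leq(z-1)\ln z$, $\ln z\leq2f$, and $f\geq(z-1)/(z+1)$.

For $y\notin B_v$, let $f_v(y)$ be the value of $f$ at $z=P_v(y)/\nu_v(y)$, and let $f_v=0$ on $B_v$. Put $F(x)=\sum_vf_v(x_v)$ and $H=F-\E_\mu F$, and let
\[S=\E_PH-\E_\nu H=\sum_v\sum_{y\notin B_v}(P_v(y)-\nu_v(y))f_v(y).\]
By (\ref{Eelem}), it suffices to show that $S\leq400s\Delta$. Since $\mu_v\leq2\nu_v$ outside $B_v$, (\ref{Eelem}) also gives
\[\textstyle\sum_v\E_\nu(\cosh f_v-1)\leq S/2,\qquad\sum_v\E_\mu(\cosh f_v-1)\leq S.\]
In particular, $\sum_v\E_\nu f_v^2\leq S$ and $\sum_v\E_\mu f_v^2\leq2S$. Write $\Psi(z)=e^z-1-z$, so that $0\leq\Psi(z)\leq2(\cosh z-1)$. Since the coordinates are independent under $\mu$, for $|c|\leq1$ we have
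\begin{equation}\label{Emgf}
\textstyle\ln\E_\mu e^{cH}\leq\sum_v\E_\mu\Psi(cf_v)\leq2c^2S.
\end{equation}
Apply (\ref{Egibbs}) with $Q=\mu$ to $\E_P(H/8)$ and to $\E_\nu(-H/8)$, and add the results. We obtain $S/8\leq\Delta+2s+S/16$, that is, $S\leq16(\Delta+2s)$. This proves the lemma if $\Delta\geq1$. So from now on we may assume that $S\leq48s$.

Next we bound $\E_\nu H^2$ by symmetrization. For $x,x'\in X$, put
\[\xi_v=f_v(x_v)-f_v(x'_v),\qquad Z=\textstyle\sum_v\xi_v,\qquad U=\sum_v\xi_v^2.\]
Then $\E_{\mu\times\mu}U\leq4S$ and $\E_{\nu\times\mu}U\leq6S$. Under $\mu\times\mu$, the $\xi_v$ are independent and symmetric. Conditioning on their absolute values, Hoeffding's inequality shows that $Z^2>uU$ has probability at most $2e^{-u/2}$. Integrating over $u\geq2s$ gives
\[\E_{\mu\times\mu}\max\{Z^2-2sU,0\}\leq4e^{-s}\,\E_{\mu\times\mu}U\leq16e^{-s}S.\]
By Jensen's inequality and $\nu\leq e^s\mu$, we conclude that
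\begin{equation}\label{Evar}
\E_\nu H^2\leq\E_{\nu\times\mu}Z^2\leq12sS+16S\leq28sS.
\end{equation}

Finally, let $\tau=200s$. By (\ref{Egibbs}) with $Q=\nu$, and since $\ln z\leq z-1$,
\[S\leq\tau\Delta+\tau\,\E_\nu\Psi(H/\tau).\]
If $H\leq\tau$, then $\Psi(H/\tau)\leq H^2/\tau^2$. If $H>\tau$, then $\Psi(H/\tau)\leq e^{1+H-\tau}\leq2e^{1-\tau}\Psi(H)$. Moreover, (\ref{Emgf}) gives
\[\E_\nu\Psi(H)\leq e^s\,\E_\mu\Psi(H)\leq e^s(e^{2S}-1)\leq2Se^{97s}.\]
Together with (\ref{Evar}), this yields
\[S\leq\tau\Delta+\left(0.14+800s\,e^{1-103s}\right)S\leq\tau\Delta+S/2,\]
so $S\leq400s\Delta$, as required.
\end{proof}

For $x\in X$, let $W(x)$ be the number of indices $v$ with $x_v\in B_v$. Fix $K\geq100s$. We use superscripts 0 and 1 for the restrictions of a measure to the sets $\{W\leq K\}$ and $\{W>K\}$, respectively. Put
\[h=\ln\frac K{7es}>0,\qquad\eta=e^{s+1-(K-1)h}.\]

\begin{lemma}\label{Lbad}
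We have
\[\sum_v\sum_{y\in B_v}d\big(P_v(y),\,\nu^0_v(y)+\eta\mu_v(y)\big)\leq K\Delta+(40s/K)^K.\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_i=\sum_xd(P^i(x),\nu^i(x))\geq0$. By (\ref{Elogsum}), the sum in the lemma is at most $\Sigma_0+\Sigma_1$, where
\[\Sigma_0=\sum_v\sum_{y\in B_v}d(P^0_v(y),\nu^0_v(y)),\qquad
\Sigma_1=\sum_v\sum_{y\in B_v}d(P^1_v(y),\eta\mu_v(y)).\]
Again by (\ref{Elogsum}), we have $\Sigma_0\leq\sum_xW(x)\,d(P^0(x),\nu^0(x))\leq K\Delta_0$. We claim that
\begin{equation}\label{Eclaim}
\Sigma_1\leq K\Delta_1+\eta(Kh+7s).
\end{equation}
Let $\theta=P(W>K)$. If $\theta=0$, then (\ref{Eclaim}) follows from (\ref{Ebad}). Otherwise, write $P^1=\theta\tilde P$, and put
\[\Gamma=D(\tilde P\|\mu),\qquad\overline W=\E_{\tilde P}W>K,\qquad u=\ln(\theta/\eta)\leq(K-1)h.\]
We have the identity $d(\theta a,\eta b)=\theta d(a,b)+\theta ua+(\eta-\theta)b$. Summing it, and using (\ref{Esuper}) and (\ref{Ebad}), we obtain
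\begin{equation}\label{ES1}
\Sigma_1\leq\theta(\Gamma+\overline Wu)+7s\eta.
\end{equation}
On the other hand, $\nu\leq e^s\mu$ implies that
\begin{equation}\label{ED1}
\Delta_1\geq\theta(\ln\theta+\Gamma-s-1)=\theta\big(\Gamma+u-(K-1)h\big).
\end{equation}
For $z=K/(7s)$, independence and (\ref{Ebad}) give $\E_\mu z^W\leq e^{7s(z-1)}\leq e^K$. So (\ref{Egibbs}) shows that $\Gamma\geq\overline W\ln z-K\geq\overline Wh$. Consequently,
\begin{align*}
K\big(\Gamma+u-(K-1)h\big)-(\Gamma+\overline Wu)&=(K-1)(\Gamma-Kh)-(\overline W-K)u\\
&\geq(\overline W-K)\big((K-1)h-u\big)\geq0.
\end{align*}
With (\ref{ES1}) and (\ref{ED1}), this proves (\ref{Eclaim}). Finally, since $K\geq100s\geq100$,
\[\eta(Kh+7s)\leq e^{K/50}K^3(7es/K)^K\leq(14es/K)^K\leq(40s/K)^K.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tent}]
Define $Q'_v=\nu_v$ outside $B_v$, and $Q'_v=\nu^0_v+\eta\mu_v$ on $B_v$. This measure is positive everywhere and does not depend on $P$. Let $z_v$ be its total mass, and put $Q_v=Q'_v/z_v$. Since $\ln z_v\leq z_v-1$, we have
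\[D(P_v\|Q_v)\leq\textstyle\sum_yd(P_v(y),Q'_v(y)).\]
Now sum over $v$ and apply Lemmas~\ref{Lgood} and~\ref{Lbad}.
\end{proof}

\section{A lower bound for arbitrary encoders}\label{Slower}
We now apply Theorem~\ref{Tent} to all the rows of a code at once.

\begin{theorem}\label{Tlower}
Let $t_1\geq t_2\geq1$. For every real $K\geq500\ln q$, we have
\[L_q(t_1,t_2)\geq t_1+\frac{t_2-t_1\delta/\ln q}{\lambda},\]
where $\lambda=K+4000\ln q$ and $\delta=(200\ln q/K)^K$.
\end{theorem}
\begin{proof}
Let $(C_{\alpha,\beta})$ be a $(t_1,t_2)$-family in $\F_q^n$ whose members have density at least $q^{-L}$. After enlarging one recovery set for each symbol, we may assume that the rows $I_1,\ldots,I_{t_1}$ partition $[n]$, and that the columns $J_1,\ldots,J_{t_2}$ do so as well. We regard $\F_q^{I_u}$ as the product of the $t_2$ sets $\F_q^{I_u\cap J_v}$, where an empty cell gives a one-point set.

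Let $R_{u\alpha}$ be the set of restrictions to $I_u$ of the words in $\bigcup_\beta C_{\alpha,\beta}$. Write $e^{-\sigma_{u\alpha}}$ for its density and $\nu_{u\alpha}$ for the uniform distribution on it. For fixed $u$ these sets are disjoint, so
\begin{equation}\label{Ekraft}
\textstyle\sum_\alpha e^{-\sigma_{u\alpha}}\leq1.
\end{equation}
Put $\delta_{u\alpha}=\delta$ if $\sigma_{u\alpha}\leq5\ln q$, and $\delta_{u\alpha}=\sigma_{u\alpha}$ otherwise. There are distributions $Q_{uv\alpha}$ on $\F_q^{I_u\cap J_v}$ such that all distributions $P$ on $R_{u\alpha}$ satisfy
\begin{equation}\label{Elocal}
\textstyle\sum_vD(P_v\|Q_{uv\alpha})\leq\lambda D(P\|\nu_{u\alpha})+\delta_{u\alpha}.
\end{equation}
In the first case, this is Theorem~\ref{Tent} with $s=5\ln q$. In the second case, take the $Q_{uv\alpha}$ uniform and use (\ref{Esuper}). Let $Q_{v\alpha}$ be the product over $u$ of the $Q_{uv\alpha}$. This is a distribution on $\F_q^{J_v}$, and it does not depend on $\beta$.

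Fix $\alpha$ and $\beta$, and let $\bc$ be uniformly distributed on $C_{\alpha,\beta}$. Let $P^{(u)}$ be the conditional distribution of $\bc_{I_u}$ given the rows $1,\ldots,u-1$, and let $\Pi_{v\alpha\beta}$ be the distribution of $\bc_{J_v}$. The chain rule gives
\[\sum_u\E\,D(P^{(u)}\|\nu_{u\alpha})=\ln\frac{\prod_u|R_{u\alpha}|}{|C_{\alpha,\beta}|}\leq L\ln q-\sum_u\sigma_{u\alpha}.\]
We also apply the chain rule to the cells in column $v$. By convexity of relative entropy, each term can only increase if we condition on the earlier rows instead of the earlier cells of this column. Hence
\[D(\Pi_{v\alpha\beta}\|Q_{v\alpha})\leq\sum_u\E\,D(P^{(u)}_v\|Q_{uv\alpha}).\]
Combining these two inequalities with (\ref{Elocal}), we find that
\begin{equation}\label{Eglobal}
\sum_vD(\Pi_{v\alpha\beta}\|Q_{v\alpha})\leq\lambda L\ln q-\sum_u(\lambda\sigma_{u\alpha}-\delta_{u\alpha}).
\end{equation}

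We now average (\ref{Eglobal}) over $\alpha$ and $\beta$. Since $J_v$ determines $\beta$, for fixed $v$ and $\alpha$ the supports $Y_\beta$ of the $q$ distributions $\Pi_{v\alpha\beta}$ are disjoint. We have $D(\Pi_{v\alpha\beta}\|Q_{v\alpha})\geq-\ln Q_{v\alpha}(Y_\beta)$, and by convexity the average of these numbers over $\beta$ is at least $\ln q$. So the average of the left-hand side is at least $t_2\ln q$.

For the right-hand side, we use that
\[\lambda\sigma_{u\alpha}-\delta_{u\alpha}\geq\lambda(\ln q+1-qe^{-\sigma_{u\alpha}})-\delta.\]
If $\sigma_{u\alpha}\leq5\ln q$, this is the inequality $-\ln z\geq1-z$ with $z=qe^{-\sigma_{u\alpha}}$. Otherwise, it holds because $(\lambda-1)\sigma_{u\alpha}\geq\frac52\lambda\ln q\geq\lambda(\ln q+1)$. So by (\ref{Ekraft}), the average of $\lambda\sigma_{u\alpha}-\delta_{u\alpha}$ over $\alpha$ is at least $\lambda\ln q-\delta$. We conclude that
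\[t_2\ln q\leq\lambda L\ln q-t_1(\lambda\ln q-\delta),\]
which is the desired bound.
\end{proof}

Taking $K$ large shows that $L_q(t_1,t_2)>t_1$. Also, we may regard $a_3,\ldots,a_m$ as cold symbols. Hence for $t_1\geq\cdots\geq t_m\geq1$ we have
\begin{equation}\label{Esingleton}
L_q(T)\geq L_q(t_1,t_2)+m-2\geq t_1+m-1.
\end{equation}
In other words, $n\geq k+t_1-1$. We refer to this as the \emph{Singleton bound}.

\section{The replacement for the Griesmer bound}\label{Smain}
It remains to choose $K$ in the upper and lower bounds.

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Put $\kappa=N/\ln q>1$. Then $\kappa^N=q\rho$, that is,
\[\kappa\ln\kappa=1+\ln\rho/\ln q.\]
So a condition $\rho\geq q^A$ with $A$ large says precisely that $\kappa$ is large, and then $N\geq\kappa\ln2$ is large as well. Below, ``large'' depends only on $\eps$.

For the lower bounds, we use (\ref{Esingleton}) and Theorem~\ref{Tlower}. First take $K=500N$. Then $\lambda\leq4500N$ and $\delta=(0.4/\kappa)^{500N}\leq0.4^{500N}/\rho$. Hence $t_1\delta/\ln q\leq t_2/2$, which gives the lower bound in (i). Next, take $K=(1+\eps/2)N$. For large $\kappa$, we have $K\geq500\ln q$ and
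\[\delta\leq(200/\kappa)^{(1+\eps/2)N}\leq(2\kappa)^{-N}\leq2^{-N}/\rho.\]
Since $\lambda=(1+\eps/2+4000/\kappa)N$, the lower bound in (ii) follows.

For the upper bound in (ii), take $K=\lfloor(1-\eps/3)N\rfloor$. For large $\kappa$, we have $K\geq\max\{4,2\ln q\}$ and $1/K\leq(1+\eps)/N$, and
\[M(q,K)\leq(25\kappa)^{(1-\eps/3)N}\leq(\kappa/e)^N=q\rho e^{-N}\leq\rho.\]
Let the first code in Lemma~\ref{Lsubst} consist of $t_1$ copies of $a_1$. We then obtain $L_q(T)\leq t_1+n_2$ from any code of length $n_2\leq t_2$ that has at least $t_j/K$ disjoint recovery sets for $a_j$ $(j=2,\ldots,m)$. If $m=2$, we use the repetition code of length $\lceil t_2/K\rceil$. In general, Lemma~\ref{Lsimplex} provides such a code with
\[n_2\leq\frac1K\sum_{j=2}^m\frac{t_j}{2^{j-2}}+2^m,\]
and this is at most $t_2$ if $t_2\geq2^{m+1}$. If $t_2<2^{m+1}$, then Lemma~\ref{Lsimplex} alone gives $L_q(T)\leq t_1+2t_2+2^m\leq t_1+5\cdot2^m$. This proves (ii).

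Finally, let $A$ be the number in (ii) for $\eps=1$. If $\rho\geq q^A$, then the upper bound in (i) follows from (ii). If $\rho<q^A$, then $N=O(\ln q)$, and it follows from Proposition~\ref{Parray}.
\end{proof}

We can now say how popular the first symbol must be in order to pay for all the others.

\begin{corollary}
Fix $q$ and $m\geq2$. The least $t_1\geq t$ for which some code with the $m$ hot demands $(t_1,t,\ldots,t)$ meets the Singleton bound is $t^{(1+o(1))t}$ as $t\to\infty$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{Lsubst} with $K=t$, where the first code repeats $a_1$ and the second code stores $a_2,\ldots,a_m$ uncoded. This shows that the bound is met if $t_1\geq(m-1)M(q,t)$. Conversely, if it is met, then $L_q(t_1,t)=t_1+1$ by (\ref{Esingleton}). Theorem~\ref{Tlower} with $K=t-4000\ln q-2$ then gives $t_1\delta\geq2\ln q$, so that $t_1\geq1/\delta=t^{(1-o(1))t}$.
\end{proof}

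For two hot symbols over a large alphabet, we can also locate the point where the Griesmer bound breaks down.

\begin{corollary}
Let $0<\eps<1$, let $q$ be sufficiently large in terms of $\eps$, and let $t_1\geq t_2\geq1$.
\begin{itemize}
\item[\rm(i)] If $t_1/t_2\leq q^{(1-\eps)q}$, then $L_q(t_1,t_2)\geq G_q(t_1,t_2)$.
\item[\rm(ii)] If $t_1/t_2\geq q^{(1+\eps)q}$ and $t_2\geq q(q+1)$, then $L_q(t_1,t_2)<G_q(t_1,t_2)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $K=(1-\eps/2)q$ in Theorem~\ref{Tlower}. As $q\to\infty$, we have $\rho\delta\to0$ and $\lambda/q\to1-\eps/2$. So the integer $L_q(t_1,t_2)-t_1$ is at least $t_2/q$. For (ii), note that $M(q,q+1)\leq q^{(1+\eps)q}\leq\rho$. So Lemma~\ref{Lsubst}, applied to two repetition codes, gives $L_q(t_1,t_2)\leq t_1+\lceil t_2/(q+1)\rceil$. This is smaller than $t_1+\lceil t_2/q\rceil$ if $t_2\geq q(q+1)$.
\end{proof}

\section{Open problems}\label{Sopen}
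1. Theorem~\ref{Tbinary} gives no improvement if all hot demands are equal. Is it true that $L_2(t,t)=\lceil3t/2\rceil$ for all $t$?

2. Let $m\geq3$ be fixed and let $t_2/N$ be large. The two bounds in Theorem~\ref{Tmain}(ii) agree asymptotically if $t_3=o(t_2)$, but otherwise they may differ by a factor of up to~2. What is the correct constant?

3. Our constructions use many cold symbols. What is the smallest total number $k$ of data symbols for which a UDD PIR code can violate (\ref{Egries})?

\section{Conclusions}\label{Scon}
The Griesmer bound for UDD PIR codes depends on linearity, over every finite field. When enough cold data is present, nonlinear checks on the most popular symbol can supply recovery sets for the other symbols. For binary codes, this gives a constant gain in rate for every fixed nonconstant profile of hot demands. An entropy inequality limits the gain for all encoders. Together, the bounds show that the optimal redundancy for $m\geq2$ hot symbols and sufficiently many cold ones is $t_1+\Theta(t_2/N)+O_{q,m}(1)$, where $(N/\ln q)^N=qt_1/t_2$. For two hot symbols, the constant in the second term tends to~1 as $\ln(t_1/t_2)/\ln q\to\infty$.

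\end{document}
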